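\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem*{remark}{Remark}
\newcommand{\Rp}[1]{R_\mathrm{peak}^{(#1)}}

\begin{document}

\title{A Short Proof of Order Optimality for Coded Caching with Heterogeneous User Profiles and Moderate Cache Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded caching with heterogeneous user profiles, $K$ users form $G$ equal classes, and each of the $N\geq K$ files may be requested either by every class or by just one. All classes have equally many files of their own. Zhang, Wang, Aggarwal, and Peleato showed that, for cache sizes $\frac{N}{K}\leq M\leq\frac{N}{2G}$, a scheme which ignores the classes has a peak rate within a factor of 8 of the optimum. Their proof relaxes a cut-set bound to real parameters and then treats three regimes separately.

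This paper proves the result with one cut and no case analysis, and lowers the factor to $9/2$. The argument only counts bits, and it applies to coded as well as uncoded pre-fetching. The same inequality also yields, with smaller factors and under no additional assumptions, the gaps to optimality that those authors gave for two other schemes.
\end{abstract}

\section{Introduction}
\label{s-intro}

A server can relieve a congested broadcast link by filling the users' caches before their requests are known. Maddah-Ali and Niesen~\cite{mn} showed how to do this so that a single coded message later serves many users. They also used a cut-set bound to prove that their scheme is within a factor of 12 of the optimal peak rate. Stronger lower bounds reduced the gap to 8~\cite{stc} and to 4~\cite{gr}, and a refined scheme is within a factor of $2.00884$~\cite{yma}. These works let every user request every file, so their lower bounds rely on demands which may never occur when users have different interests.

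Wang and Peleato~\cite{wp} modeled such interests by dividing $K$ users into $G$ classes and $N$ files into common and unique ones, and they proposed three schemes for this setting. Zhang, Wang, Aggarwal, and Peleato~\cite{zwap} then bounded the gap to optimality of each scheme. Their main order-optimality result~\cite[Theorem~2]{zwap} places the first scheme within a factor of 8 of the optimum when $K\leq N$ and the cache size satisfies $\frac{N}{K}\leq M\leq\frac{N}{2G}$. Its proof replaces the number of users in the cut by a real number, divides the parameters into three regimes, and picks a different cut in each. The three regimes are examined again for the third scheme. Brunero and Elia~\cite{be} later obtained a factor of 2 for the second scheme by averaging a genie-aided bound over demands and user orderings. Their benchmark is the best scheme with uncoded pre-fetching, so their theorem does not imply the results of~\cite{zwap}, whose lower bound allows any placement.

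The proof given here rests on one observation. Suppose that a cut contains enough transmissions to decode the \emph{whole} library. Rounding their number up to an integer changes the lower bound from a multiple of $\frac{N}{M}$ to, at worst, the same multiple of $\frac{N}{M+1}$. But the rate of the first scheme is already below $\frac{N}{M+1}$ when $K\leq N$. The rounding is therefore free, and small caches need no separate treatment.

The ingredients are known. The cut-set argument is due to~\cite{mn}, and taking equally many users from each class is due to~\cite{zwap}. Rounding up the number of transmissions appears, for homogeneous users, in the bound of Sengupta, Tandon, and Clancy~\cite{stc}. Cuts whose size is a rounded-up fraction of $\frac{N}{M}$ were used by Hachem, Karamchandani, and Diggavi~\cite{hkd}. What this paper adds is a way of combining them that covers the whole range at once.

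For $K\leq N$ and $\frac{N}{K}\leq M\leq\frac{N}{2G}$, the contributions are: 1) a single-cut proof of the main theorem of~\cite{zwap}, with $\frac92$ in place of 8 and with every cut parameter an integer; 2) a gap of 9 for the second scheme, in place of $8+8\frac{K}{G}$; 3) a gap of $\frac92\min(G,\frac{K}{2G})$ for the third scheme, in place of $8\frac{K}{G}$, on the narrower range of $M$ for which~\cite{zwap} states that bound. The separate results of~\cite{zwap} on dividing the cache and on ranking the schemes against each other are not addressed.

Section~\ref{s-background} fixes the model and Section~\ref{s-schemes} recalls the three schemes. Section~\ref{s-bound} contains the complete proofs. Section~\ref{s-results} summarizes the results and discusses integer effects, and Section~\ref{s-conclusion} closes the paper.

\section{Background}
\label{s-background}

\subsection{System Model}

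A server holds $N=N_c+GN_u$ files of $F$ bits and broadcasts without errors to $K$ users, who form $G$ classes of $\frac{K}{G}$ users each. Any user may request any of the $N_c$ \emph{common} files. Each class also has $N_u$ \emph{unique} files, which only its members may request. It is a standing assumption in~\cite{zwap} that there are fewer users than common and unique files. We only use its consequence
\begin{equation}\label{eq:KN}
K\leq N.
\end{equation}

In the placement phase, each user stores an arbitrary function of the library, taking at most $2^{MF}$ values. In the delivery phase, each user requests one of the files allowed for its class. The server answers this demand vector with a message, which is another function of the library. Every user must recover its file from its cache, the message, and the demand vector.

A scheme has peak rate at most $R$ if, for every demand vector, the message takes at most $2^{RF}$ values. The optimal peak rate $R^*(M)$ is the infimum of such $R$ over all schemes and all file sizes. Lower bounds on $R^*(M)$ hold in particular for schemes with uncoded pre-fetching.

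\subsection{Maddah-Ali and Niesen's Scheme}

The scheme of~\cite{mn}, called MN's scheme below, serves $k$ users by storing each bit of the library in $\tau$ of their caches. Its peak rate is
\begin{equation}\label{eq:MN}
R_{MN}(k,\tau)=\frac{k-\tau}{\tau+1}<\frac{k}{\tau+1}\qquad(\tau>0).
\end{equation}
If some users make no request, the server omits the messages that nobody needs, which cannot raise the rate. Following~\cite{zwap}, we use Eq.~(\ref{eq:MN}) for all real $\tau\in[1,k-1]$. Section~\ref{ss-sharing} accounts for the small cost of implementing a non-integer $\tau$ by memory sharing.

\section{Caching Schemes}
\label{s-schemes}

The following schemes and rate expressions come from~\cite{wp,zwap}. Throughout the paper, $t=\frac{KM}{N}$.

\subsection{Scheme 1: All common}
One instance of MN's scheme covers all users and all files, giving
\begin{equation}\label{eq:R1}
\Rp{1}=R_{MN}(K,t).
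\end{equation}

\subsection{Scheme 2: Split}
One instance of MN's scheme handles the common files, using a fraction $x$ of every cache. Each class runs another instance on its unique files with the remaining memory. The rate $\Rp{2}$ is the worst-case total for the best choice of $x$. We only need the estimate obtained by charging every instance its full rate: for any admissible $x$,
\begin{equation}\label{eq:R2}
\Rp{2}\leq R_{MN}(K,t_c)+G\,R_{MN}\!\left(\tfrac{K}{G},t_u\right),
\qquad t_c=\frac{KMx}{N_c},\quad t_u=\frac{KM(1-x)}{GN_u}.
\end{equation}

\subsection{Scheme 3: All unique}
Each class runs its own instance of MN's scheme on the $N_c+N_u$ files that it may request, giving
\begin{equation}\label{eq:R3}
\Rp{3}=G\,R_{MN}\!\left(\tfrac{K}{G},t_3\right),\qquad t_3=\frac{KM}{G(N_c+N_u)}.
\end{equation}

\section{Lower Bound of Peak Rate}
\label{s-bound}

We first count the bits that cross a cut. A single choice of that cut then bounds the gap for all three schemes.

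\begin{theorem}\label{thm:count}
For all integers $1\leq s\leq\frac{K}{G}$ and $\ell\geq1$,
\begin{equation}\label{eq:count}
GsM+\ell R^*(M)\geq\min(N,Gs\ell).
\end{equation}
\end{theorem}

\begin{proof}
Take a scheme with peak rate at most $R$ and select $s$ users from each class. Over $\ell$ demand vectors, the selected users of a class make $s\ell$ requests. Assign these to distinct unique files for as long as such files last. If any requests remain, then every class has exhausted its unique files. Assign the remaining requests to common files, repeating none until all have been used. The selected users now request $n=\min(N,Gs\ell)$ distinct files, and the other users may request any files allowed to them.

Fix the contents of the other $N-n$ files. The $Gs$ selected caches and the $\ell$ messages determine the $n$ requested files, so $2^{nF}\leq2^{GsMF}\,2^{\ell RF}$.
\end{proof}

\begin{remark}
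Setting $\ell=\lfloor\frac{N}{Gs}\rfloor$ gives the cut-set bound of~\cite[Theorem~1]{zwap}, whether or not $G$ divides $N_c$. The next proof rounds up instead.
\end{remark}

\begin{theorem}\label{thm:main}
If $K\leq N$ and $\frac{N}{K}\leq M\leq\frac{N}{2G}$, then
\begin{equation}\label{eq:main}
\Rp{1}<\frac{K}{t+1}\leq\frac92\,R^*(M).
\end{equation}
\end{theorem}

\begin{proof}
We select users whose caches add up to between one third and two thirds of the size of the library. Let
\begin{equation}
s=\left\lceil\frac{N}{3GM}\right\rceil,\qquad y=\frac{GsM}{N}.
\end{equation}
Rounding up at most doubles a number that is at least $\frac12$, and $\frac{N}{3GM}\geq\frac23$. Hence $\frac13\leq y\leq\frac23$. There are enough users, because $Gs=\frac{yN}{M}\leq K$. Theorem~\ref{thm:count} with $\ell=\lceil\frac{N}{Gs}\rceil=\lceil\frac{M}{y}\rceil\leq\frac{M+1}{y}$ now gives
\begin{equation}
R^*(M)\geq\frac{(1-y)N}{\ell}\geq y(1-y)\,\frac{N}{M+1}\geq\frac29\cdot\frac{N}{M+\frac{N}{K}}=\frac29\cdot\frac{K}{t+1},
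\end{equation}
where the third inequality uses $y(1-y)\geq\frac29$ and $K\leq N$. The first inequality in Eq.~(\ref{eq:main}) is Eq.~(\ref{eq:MN}).
\end{proof}

This completes the proof of the main theorem. The gaps for the other two schemes follow by comparing their rates with $\frac{K}{t+1}$.

\begin{theorem}\label{thm:three}
If $K\leq N$ and $\frac{G}{K}(N_c+N_u)\leq M\leq\frac{N}{2G}$, then
\begin{equation}
\frac{\Rp{3}}{R^*(M)}<\frac92\min\left(G,\frac{K}{2G}\right).
\end{equation}
\end{theorem}

\begin{proof}
The range of $M$ and the inequalities $N\leq G(N_c+N_u)\leq GN$ give $1\leq t_3\leq t\leq\frac{K}{2G}$ and $t\leq Gt_3$. Thus Theorem~\ref{thm:main} applies, and
\begin{equation*}
\Rp{3}<\frac{K}{t_3+1}\leq\frac{t}{t_3}\cdot\frac{K}{t+1}\leq\min\left(G,\frac{K}{2G}\right)\cdot\frac92\,R^*(M).\qedhere
\end{equation*}
\end{proof}

\begin{theorem}\label{thm:two}
If $K\leq N$ and $\frac{N}{K}\leq M\leq\frac{N}{2G}$, then
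\begin{equation}
\frac{\Rp{2}}{R^*(M)}<9.
\end{equation}
\end{theorem}

\begin{proof}
As in~\cite{zwap}, take $x=\frac{N_c}{N}$, so that $t_c=t_u=t$. Eqs.~(\ref{eq:MN}), (\ref{eq:R2}), and~(\ref{eq:main}) give $\Rp{2}<\frac{2K}{t+1}\leq9R^*(M)$.
\end{proof}

\begin{remark}
Every instance of MN's scheme used above has $1\leq\tau\leq\frac{K}{2G}$, and hence $\tau\leq\frac{K}{G}-1$. Eq.~(\ref{eq:MN}) is therefore applied only within its stated range.
\end{remark}

\section{Results}
\label{s-results}

Table~\ref{tab:summary} compares the gaps proved above with those in~\cite[Theorems~2--4]{zwap}. In every row the new factor is smaller and the new range of $M$ contains the old one. The two subsections below comment on integer effects and are not needed for Theorems~\ref{thm:count}--\ref{thm:two}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|c|}
\hline
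 & \multicolumn{2}{c|}{Reference~\cite{zwap}} & \multicolumn{2}{c|}{This paper}\\
\cline{2-5}
Scheme & Smallest $M$ & Gap & Smallest $M$ & Gap\\
\hline
1 & $\frac{N}{K}$ & $8$ & $\frac{N}{K}$ & $\frac92$\\
2 & $\frac{G}{K}(N_c+N_u)$ & $8+8\frac{K}{G}$ & $\frac{N}{K}$ & $9$\\
3 & $\frac{G}{K}(N_c+N_u)$ & $8\frac{K}{G}$ & $\frac{G}{K}(N_c+N_u)$ & $\frac92\min(G,\frac{K}{2G})$\\
\hline
\end{tabular}
\caption{Gaps to optimality for $K\leq N$ and $M\leq\frac{N}{2G}$}
\label{tab:summary}
\end{table}

\subsection{Memory Sharing}
\label{ss-sharing}

A non-integer $\tau$ is normally implemented by sharing memory between the two neighboring integers, which interpolates their rates linearly. Write $\tau+1=j+\theta$, with an integer $j\geq2$ and $0\leq\theta<1$. The interpolated rate is less than
\begin{equation}
k\left(\frac{1-\theta}{j}+\frac{\theta}{j+1}\right)=\frac{k}{\tau+1}\left(1+\frac{\theta(1-\theta)}{j(j+1)}\right)\leq\frac{25}{24}\cdot\frac{k}{\tau+1}.
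\end{equation}
The proofs of Theorems~\ref{thm:main}--\ref{thm:two} use MN's rate only through the upper bound $\frac{k}{\tau+1}$. They therefore cover the memory-sharing rates too, once their factors are multiplied by $\frac{25}{24}$. The resulting factors are still below those of~\cite{zwap}. For Scheme~1 the factor is $\frac{75}{16}<5$.

\subsection{Limits of the Cut-Set Bound}

No other choice of $s$ and $\ell$ in Theorem~\ref{thm:count} gives a universal constant below $\frac92$. To see this, let $M=\frac{N}{3G}$ and $n=\min(N,Gs\ell)$. Since $n\leq N$, the lower bound on $R^*(M)$ supplied by Eq.~(\ref{eq:count}) satisfies
\begin{equation}\label{eq:limit}
\frac{n-GsM}{\ell}\leq\frac{n}{\ell}\left(1-\frac{s}{3}\right)\leq\frac{2G}{3}.
\end{equation}
The last step uses $\frac{n}{\ell}\leq Gs$ for $s=1,2$ and is trivial for $s\geq3$. On the other hand, $K=3Gt$, so $\Rp{1}=(3G-1)\frac{t}{t+1}$. The ratio of this rate to $\frac{2G}{3}$ tends to $\frac92$ as $G$ and $t$ grow. This is a limit of the cut-set method, and it does not show that the true gap reaches $\frac92$.

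The same example explains why $s$ should be kept an integer. Take $G=2$, $K=12$, $N_c=N_u=200$, and $M=100$. By Eq.~(\ref{eq:limit}), no cut gives more than $\frac43$. The relaxed expression in~\cite[Eqs.~(24)--(28)]{zwap}, evaluated at $s=\frac32$, equals $\frac{297}{199}>\frac43$. The passage to real $s$ is thus an approximation, in keeping with that paper's convention of neglecting integer effects. Theorem~\ref{thm:main} shows that its conclusion holds without the approximation.

\section{Conclusion}
\label{s-conclusion}

For $K\leq N$ and $\frac{N}{K}\leq M\leq\frac{N}{2G}$, one cut shows that ignoring the user profiles costs less than a factor of $\frac92$ in peak rate. The cut consists of caches that add up to between one third and two thirds of the library size, together with enough messages to decode every file. The same inequality gives a constant gap for Scheme~2 and, when $M\geq\frac{G}{K}(N_c+N_u)$, an improved gap for Scheme~3. A smaller universal constant for Scheme~1 would require a lower bound stronger than Theorem~\ref{thm:count}.

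\end{document}
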